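# WEIGHTED ℓ⁰ DECOMPOSITION WITH INDEPENDENT SPARSE PRIORS: OPTIMALITY UP TO TWO MEASUREMENTS FOR WORST-CASE AMPLITUDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted sparse decomposition charges a cost for each atom and looks for the cheapest solution of an underdetermined linear system. Suppose that the atoms are active independently with known probabilities $p_i\le 1/2$, that there is no noise, and that recovery must be exact whatever the amplitudes are. We ask which costs should be used, and how much is lost by using additive costs at all. On full-spark dictionaries, the maximum a posteriori (MAP) weights can need more measurements than equal weights, by an arbitrarily large factor. Clipping them at an explicit level removes this defect. With the clipped weights, every full-spark dictionary with $n$ rows succeeds with at least the probability that any matrix with $n-2$ rows attains under any decoder. The result is not asymptotic. In general, no choice of weights reduces the gap of two to zero; whether one suffices is left open. The proof rests on an extension of Katona's union theorem to unequal probabilities with a sufficiently large sum.

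***Index Terms***— Weighted sparse decomposition, prior information, spark, generalized minimum distance decoding, Katona's theorem.

## 1. INTRODUCTION

Prior knowledge about the atoms of a dictionary is commonly brought into sparse recovery through weights. Let $\mathbf A$ be a real $n\times m$ matrix with $m>n$, and let $w_1,\dots,w_m\ge 0$. Babaie-Zadeh, Mehrdad and Giannakis [1] studied the problem

$$(P_{0,\mathbf w}):\quad \min_{\mathbf s}\ \|\mathbf s\|_{0,\mathbf w}\triangleq\sum_{i:\,s_i\ne0}w_i\quad\text{s.t. }\mathbf{As}=\mathbf x, \tag{1}$$

which for equal weights is the usual problem $P_0$.

Two of their results are our starting point. First, if atom $i$ is active with probability $p_i$, independently of the others, and the amplitudes are given a flat prior, then MAP estimation leads to the weights $L_i\triangleq\ln[(1-p_i)/p_i]$. Second, suppose that $\mathbf A$ has *full spark*, meaning that any $n$ of its columns are independent. Then a solution of $\mathbf{As}=\mathbf x$ is the unique minimizer in (1) as soon as

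$$2\|\mathbf s\|_{0,\mathbf w}<\mathcal S_{\mathbf w}(n+1), \tag{2}$$

where $\mathcal S_{\mathbf w}(k)$ is the sum of the $k$ smallest weights.

Condition (2) does not involve the amplitudes, so the activity prior alone determines its probability. Which weights make this probability large? Could a decoder that is not based on additive costs do much better? For $p_i\le1/2$, we show that the weights $\min(L_i,\lambda)$, with an explicit $\lambda$, come within two measurements of the best linear measurement scheme that recovers all amplitudes. When $n\le2\sum_ip_i$, equal weights do so.

The choice of weights has mostly been studied for the weighted $\ell^1$-norm with random matrices [2, 3], and asymptotically for the weighted $\ell^0$-norm with random amplitudes [4]. In coding theory, log-odds weights give maximum likelihood decoding when the error values are uniform over a finite alphabet [5]. The closest work is Forney's generalized minimum distance decoding [6]. He obtained clipped log-likelihood weights by optimizing a Chernoff bound for a criterion of the form (2). The shape of our weights and the algorithm of Section 4 are therefore his. Our contribution is the converse, which compares exact probabilities, at every size, against all matrices and decoders.

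This converse is a problem about $t$-intersecting families under a product measure, with $t=m-n$ and inclusion probabilities $1-p_i\ge1/2$. It is solved for equal probabilities [7, 8, 9]. It is also solved for $t=1$, where the answer is the weighted majority rule [10]. The theorems of [11, 12] allow unequal probabilities, but they concern the opposite range, where all but a few of them are at most $1/2$. The general question is raised in [12, Problem 4.2].

Section 2 formulates the problem and shows what goes wrong with the MAP weights. Section 3 states the main results, and Section 4 describes a decoder. Section 5 examines sharpness through examples. The theorems are proved in the Appendix.

## 2. MOTIVATION AND CHALLENGES

### 2.1. Recovery for all amplitudes

Write $[j]\triangleq\{1,\dots,j\}$ and $w(B)\triangleq\sum_{i\in B}w_i$, and assume throughout that
$$1/2\ge p_1\ge\dots\ge p_m>0.$$
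Under $\mathbb P_{\mathbf p}$, the active set $B\subseteq[m]$ contains each $i$ independently with probability $p_i$.

A *scheme* with $n$ measurements consists of an $n\times m$ matrix $\mathbf A$ and an arbitrary decoding map from $\mathbb R^n$ to $\mathbb R^m$. Both may depend on $\mathbf p$. The scheme *recovers* a set $B$ if it maps $\mathbf{As}$ back to $\mathbf s$ for every $\mathbf s$ that vanishes outside $B$. For $P_{0,\mathbf w}$, this means that every such $\mathbf s$ is the unique minimizer. The *reliability* of a scheme is the probability that it recovers the active set, and $R_n(\mathbf p)$ denotes the largest reliability attainable with $n$ measurements.

Call a family $\mathcal F$ of subsets of $[m]$ *$n$-union* if $|B\cup C|\le n$ for all $B,C\in\mathcal F$. Then

$$R_n(\mathbf p)=\max\{\mathbb P_{\mathbf p}(\mathcal F):\ \mathcal F\text{ is }n\text{-union}\}. \tag{3}$$

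Indeed, a null vector of $\mathbf A$ supported in $B\cup C$ is the difference of a vector supported in $B$ and one supported in $C$, and these have the same image. If both sets are recovered, the columns in $B\cup C$ must therefore be independent. Conversely, a full-spark matrix is injective on the vectors supported in members of an $n$-union family.

### 2.2. Challenges

The MAP weights rank the supports by their individual probabilities. However, a large class of individually unlikely supports may carry almost all of the probability. This can make the MAP weights much worse than equal weights.

**Theorem 1.** *Let $k\ge1$ and $K\ge2$ be integers. Let $Kk$ atoms have probability $1/K$, let $(K^K+1)k$ atoms have probability $1/(K^K+1)$, and let $\mathbf A$ have full spark. If $n\ge8k$, then $P_0$ has reliability at least $1-e^{-2k/3}$. If $n\le Kk/2$, then $P_{0,\mathbf w}$ with $w_i=L_i$ has reliability at most $e^{-k/8}$.*

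Ignoring the prior is not a remedy either. Suppose that $b$ atoms have probability $1/2$ and that the probabilities of the others sum to $0.01$. Then $R_b\ge0.99$. On the other hand, $P_0$ with a full-spark matrix recovers only the sets of size at most $n/2$, so it needs $b+\Omega(\sqrt b)$ measurements to reach this reliability.

## 3. NEAR-OPTIMAL WEIGHTS

If $2\sum_ip_i<n$, define $\lambda>0$ by

$$2\sum_{i=1}^m q_i(\lambda)=n,\qquad q_i(\lambda)\triangleq\min\Big\{\frac12,\ \frac{p_ie^\lambda}{1-p_i+p_ie^\lambda}\Big\}. \tag{4}$$

The left side increases strictly and continuously from $2\sum_ip_i$ to $m$ on $[0,L_m]$, so $\lambda$ exists and is unique. The weights are

$$w_i\triangleq\begin{cases}\min(L_i,\lambda)&\text{if }2\sum_jp_j<n,\\ 1&\text{otherwise.}\end{cases} \tag{5}$$

**Theorem 2.** *Let $2\le n<m$ and $0<p_i\le1/2$, and let $\mathbf w$ be given by (5). Then*

$$\mathbb P_{\mathbf p}\big(2w(B)<\mathcal S_{\mathbf w}(n+1)\big)\ \ge\ R_{n-2}(\mathbf p). \tag{6}$$

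*Hence, for every full-spark $n\times m$ dictionary, the reliability of $P_{0,\mathbf w}$ lies between $R_{n-2}(\mathbf p)$ and $R_n(\mathbf p)$.*

There is no error term in (6), so it applies however small the failure probability is. It also shows that no other uniqueness condition valid for all amplitudes can save more than two measurements over (2) with these weights.

The proof passes from $\mathbf p$ to the less sparse prior $\mathbf q$ of (4). Under $\mathbf q$, condition (2) holds with probability at least $1/2$, while every scheme with $n-2$ measurements has reliability at most $1/2$. The likelihood ratio of the two priors depends only on $w(B)$, which allows the comparison to be carried back to $\mathbf p$. The bound for arbitrary schemes is the following extension of Katona's theorem [7].

**Theorem 3.** *Let $n\ge0$ and $0<p_i\le1/2$. If $2\sum_ip_i\ge n+2$, then*

$$R_n(\mathbf p)\le\mathbb P_{\mathbf p}\Big(|B|\le\frac n2\Big)+\frac12\,\mathbb P_{\mathbf p}\Big(|B|=\frac{n+1}2\Big)\le\frac12. \tag{7}$$

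*For even $n$, the first inequality is an equality, attained by the family of all sets of size at most $n/2$.*

Theorem 2 also gives an approximate form of Kleitman's diameter theorem [8] for arbitrary product measures.

**Corollary.** *Consider a product probability measure on $\{0,1\}^m$ with nondegenerate marginals, and let $0\le n\le m-3$. There is a half-space of the cube, of Hamming diameter at most $n+2$, whose measure is at least that of every set of diameter at most $n$.*

## 4. A RECOVERY ALGORITHM

Although (1) is NP-hard in general, the reliability in (6) can be reached efficiently when the matrix may be chosen. Let $\mathbf A=(\alpha_i^t)$, $0\le t<n$, be a Vandermonde matrix with distinct nonzero real nodes $\alpha_i$. Fig. 1 shows Forney's procedure [6] for this matrix.

> - Compute $\mathbf w$ from (4) and (5).
> - For $j=0,\dots,n$:
>   1. Look for a solution of $\mathbf{As}=\mathbf x$ with at most $(n-j)/2$ nonzero entries outside $[j]$.
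>   2. If one is found and it satisfies (2), return it.
> - If nothing was returned, declare failure.

**Fig. 1.** Generalized minimum distance decoding with the weights (5).

**Complexity:** The solution sought in step 1 is unique if it exists, since two such solutions differ in at most $n$ entries. Finding it is errors-and-erasures decoding of a Reed–Solomon code. This takes polynomially many exact arithmetic operations. We make no claim about numerical stability.

**Correctness:** At most one solution satisfies (2). Suppose that there is one, with support $B$. Let $j(\theta)$ count the weights that are at most $\theta$. The weights are nondecreasing, so
$$0>2w(B)-\mathcal S_{\mathbf w}(n+1)\ge\int_0^{w_{n+1}}\Big(2\big|B\setminus[j(\theta)]\big|+j(\theta)-n-1\Big)\,d\theta .$$
The integrand is negative for some $\theta<w_{n+1}$, and the trial $j=j(\theta)\le n$ finds the solution.

## 5. EXAMPLES

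To see the effect of clipping, take 100 atoms of probability $1/3$, 1000 atoms of probability $1/37$, and $n=300$. Then $\lambda=\ln4$, so a rare atom costs twice as much as a frequent one. Under the MAP weights the ratio would be $\ln36/\ln2\approx5.2$.

Next, take two atoms of probability $1/2$ and $N$ atoms of probability $1/(N+2)$. In units of $\mathbb P_{\mathbf p}(B=\emptyset)$, the subsets of $\{1,2\}$ have total probability $4$. The sets of size at most one have only $3+N/(N+1)$. So the first inequality of (7) fails for $n=2$, although $2\sum_ip_i\to4$ as $N\to\infty$. The constant 2 in the hypothesis of Theorem 3 is therefore best possible.

For $N=2$ and $n=3$, the same prior receives equal weights in (5). With a full-spark matrix, their reliability is $33/64$, whereas $R_2\ge36/64$. Thus, for the weights (5), $n-2$ cannot be replaced by $n-1$ in Theorem 2.

Finally, some gap is unavoidable whatever weights are used.

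**Theorem 4.** *Let $m=9$ and $0<\varepsilon<2^{-9}$. Let the odds $p_i/(1-p_i)$ equal $\varepsilon$ for $i\le7$ and $\varepsilon^4$ for $i=8,9$. For every $7\times9$ matrix and all nonnegative weights, the reliability of $P_{0,\mathbf w}$ is strictly smaller than $R_7(\mathbf p)$.*

## 6. CONCLUSIONS

We compared weighted $\ell^0$-norm minimization with all linear measurement schemes, for independent activity probabilities at most $1/2$, noiseless data and arbitrary amplitudes. On full-spark dictionaries, the MAP weights can lose an unbounded factor in the number of measurements. The weights (5) lose at most two measurements. The smallest loss that some choice of weights can guarantee for every such prior is either one or two, and we have not determined which. Noisy measurements and dependent activities also remain to be studied.

## 7. APPENDIX

Put $\rho_i\triangleq p_i/(1-p_i)\le1$, so that the probability of a set $B$ is proportional to $\prod_{i\in B}\rho_i$.

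*Proof of Theorem 1.* Each of the two classes has $k$ active atoms on average. By the Chernoff bound, $|B|\le4k$ with probability at least $1-e^{-2k/3}$. For $n\ge8k$, such sets satisfy (2) with equal weights.

With probability at least $1-e^{-k/8}$, more than $k/2$ atoms of the second class are active. A vector with support $B$ then has MAP cost greater than $(k/2)K\ln K$. If $n\le Kk/2$, any $n$ atoms of the first class form a basis. They give a solution of cost at most $n\ln(K-1)$, which is smaller. □

The proof of Theorem 3 needs two lemmas. We use Darroch's theorem [13] in the following form: if the number of successes in independent trials has an integer mean, then that integer is a most probable value.

**Lemma 1.** *Let $Y$ count the successes in $N$ independent trials with probabilities $p_i\in(0,1/2]$, and let $f_a=\mathbb P(Y=a)$. If $a,a'\ge1$ are integers with $a+a'\le2\,\mathbb EY$, then $f_{a-1}f_{a'-1}\le f_af_{a'}$.*

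*Proof.* Multiplying all the odds by $t>0$ gives a law proportional to $t^af_a$. Its mean $M(t)=\sum_it\rho_i/(1+t\rho_i)$ increases strictly from $0$ to $N$. Since $1\le a,a'\le N-1$, there are $t,t'$ with $M(t)=a$ and $M(t')=a'$. Darroch's theorem gives $f_{a-1}\le tf_a$ and $f_{a'-1}\le t'f_{a'}$. It remains to show that $tt'\le1$.

For $\rho\le1$, the expression
$$\frac{t\rho}{1+t\rho}+\frac{\rho/t}{1+\rho/t}=1-\frac{1-\rho^2}{1+\rho^2+\rho(t+1/t)}$$
is smallest at $t=1$. Hence $M(t)+M(1/t)\ge2M(1)\ge a+a'=M(t)+M(t')$, and so $t'\le1/t$. □

**Lemma 2.** *For the trials of Lemma 1, let $k\ge0$ be an integer with $2k+1\le2\sum_ip_i$. Let $\nu$ be the law of the set of successes, conditioned on having size $k$. There are jointly distributed sets $Z,Z'$, each with law $\nu$, such that*
$$|Z\cap[j]|+|Z'\cap[j]|\le j\qquad\text{for all }0\le j\le N.$$

*Proof.* Under $\nu$, suppose that the first $j-1$ trials have been revealed and that $a$ successes remain to be placed. Trial $j$ is then a success with probability
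$$\pi(a)=\frac{\rho_jf_{a-1}}{\rho_jf_{a-1}+f_a},$$
where $f$ now refers to trials $j+1,\dots,N$, and $f_{-1}=0$. We generate $Z$ and $Z'$ together, one trial at a time. Conditionally on the joint past, each set follows this rule, so both have law $\nu$.

Assume that the required inequality holds at $j-1$. If it is strict, we make the two decisions about $j$ independently, and it still holds at $j$. If it is an equality, the remaining numbers of successes $a,a'$ satisfy
$$a+a'=2k+1-j\le2\sum_ip_i-j\le2\sum_{i>j}p_i .$$
In this case $\pi(a)+\pi(a')\le1$. This is clear if $a=0$ or $a'=0$. Otherwise it is equivalent to $\rho_j^2f_{a-1}f_{a'-1}\le f_af_{a'}$, which follows from Lemma 1. We can thus make the events $j\in Z$ and $j\in Z'$ disjoint, and the inequality again holds at $j$. □

*Proof of Theorem 3.* Put $d=n+1$, so that $d+1\le2\sum_ip_i\le m$. We pair the sizes $k$ and $d-k$ as in [7], and we use the shifting and lattice-walk methods surveyed by Frankl [14].

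*Step 1: shifting.* Among the maximizers in (3), choose $\mathcal F$ with $\sum_{B\in\mathcal F}\sum_{i\in B}i$ minimal. It is closed under taking subsets, since every set has positive probability.

For $i<j$, the standard shift replaces $j$ by $i$ in each member that contains $j$ but not $i$, unless the result is already a member. This operation preserves the $n$-union property [14]. It does not decrease the probability, because $\rho_i\ge\rho_j$. By minimality, $\mathcal F$ is closed under replacing an element of a member by a smaller element outside that member.

*Step 2: incompatible sets.* To each set $B$ attach the walk
$$X_j(B)\triangleq2|B\setminus[j]|+j-d,\qquad 0\le j\le m.$$
It starts at $2|B|-d$. At time $j$ it steps down by one if $j\in B$, and up by one otherwise. We claim that, even for $B=C$,

$$X_j(B)+X_j(C)\ge0\ \text{ for all }j\quad\Longrightarrow\quad B,C\text{ are not both in }\mathcal F. \tag{8}$$

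The hypothesis says that $B$ and $C$ together have at least $d-j$ elements above $j$, counted with multiplicity. Keep the $d$ largest elements, $a_1\le\dots\le a_d$, and delete the rest. Then $a_t\ge t$ for every $t$. For $t=1,\dots,d$ in turn, replace $a_t$ by $t$ in the set to which it belongs. If $B,C\in\mathcal F$, Step 1 shows that the two resulting sets are in $\mathcal F$. Their union is $[d]$, a contradiction.

*Step 3: cells and their mirrors.* Suppose that the walk of $B$ has a zero. Let $J$ be its first zero, and put $U=B\cap[J]$ and $k=(d-J)/2=|B\setminus[J]|$. The *cell* of $B$ is
$$\mathcal C=\{U\cup Z:\ Z\subseteq[m]\setminus[J],\ |Z|=k\}.$$
All its members share the values $X_0,\dots,X_J$. Hence the cells partition the sets whose walk has a zero. Replacing $U$ by $[J]\setminus U$ negates $X_0,\dots,X_J$, and so gives a cell $\bar{\mathcal C}$, which we call the *mirror* of $\mathcal C$.

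We have $2k+1=d+1-J\le2\sum_{i>J}p_i$, so Lemma 2 applies to the atoms after $J$. Let $Z,Z'$ be the sets it provides. Then $B=U\cup Z$ and $C=([J]\setminus U)\cup Z'$ have the laws $\mathbb P_{\mathbf p}(\cdot\mid\mathcal C)$ and $\mathbb P_{\mathbf p}(\cdot\mid\bar{\mathcal C})$. The sum $X_j(B)+X_j(C)$ vanishes for $j\le J$. For $j>J$ it equals
$$2\big(j-J-|Z\cap[j]|-|Z'\cap[j]|\big)\ge0.$$
It follows from (8) that

$$\mathbb P_{\mathbf p}(\mathcal F\mid\mathcal C)+\mathbb P_{\mathbf p}(\mathcal F\mid\bar{\mathcal C})\le1. \tag{9}$$

*Step 4: comparing a cell with its mirror.* Let $\mathcal C$ have $X_0>0$. Each $i\in[J]\setminus U$ is an up-step from some height $h\ge1$. Pair it with the first later time $i'$ at which the walk is back at height $h$. Then $i'\in U$, the map $i\mapsto i'$ is injective, and $\rho_i\ge\rho_{i'}$. The unpaired elements of $U$ have odds at most one. Therefore
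$$\prod_{i\in U}\rho_i\le\prod_{i\in[J]\setminus U}\rho_i,$$
that is, $\mathbb P_{\mathbf p}(\mathcal C)\le\mathbb P_{\mathbf p}(\bar{\mathcal C})$. Together with (9), this gives $\mathbb P_{\mathbf p}(\mathcal F\cap\mathcal C)\le\mathbb P_{\mathbf p}(\bar{\mathcal C}\setminus\mathcal F)$.

Every $B\in\mathcal F$ with $|B|>d/2$ lies in such a cell. Otherwise its walk would stay positive, contradicting (8) with $C=B$. The mirrors of these cells are disjoint, and they consist of sets of size less than $d/2$. Summing over the cells yields
$$\mathbb P_{\mathbf p}(B\in\mathcal F,\ |B|>d/2)\le\mathbb P_{\mathbf p}(B\notin\mathcal F,\ |B|<d/2).$$
If $d$ is even, the sets of size $d/2$ form the cell with $J=0$, which is its own mirror. By (9), $\mathcal F$ holds at most half of its probability. This proves the first inequality in (7). For even $n$, the sets of size at most $n/2$ form an $n$-union family that attains it.

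*Step 5: the bound $1/2$.* Let $f_a=\mathbb P_{\mathbf p}(|B|=a)$, which is positive for $0\le a\le m$, and fix $0\le k<d/2$. Multiply the inequalities of Lemma 1 for $a=k+1,\dots,d-k$ and $a'=d+1-a$. After cancellation, we obtain $f_k^2\le f_{d-k}^2$. Hence $\mathbb P_{\mathbf p}(|B|<d/2)\le\mathbb P_{\mathbf p}(|B|>d/2)$, which is the second inequality in (7). □

We also need to locate the median of a weighted sum. Median bounds for Bernoulli sums go back to [15], and the comparison of two symmetrically placed parameters below is in the spirit of [16].

**Lemma 3.** *Let $0<q_i\le1/2$, $\lambda>0$ and $0\le w_i\le\lambda$. Put $\tau=\sum_iw_iq_i+\lambda/2$. Then $\mathbb P_{\mathbf q}(w(B)\ge\tau)\le1/2$.*

*Proof.* Write $q_i=\sin^2\phi_i$ with $0<\phi_i\le\pi/4$. For $t\ge0$, define $\delta_i=\delta_i(t)\in[0,\phi_i)$ by
$$\sin2\delta_i=\sin2\phi_i\,\tanh(tw_i/4),$$
and put $q_i^\pm=\sin^2(\phi_i\pm\delta_i)$. Each $\delta_i$ is smooth and nondecreasing, and

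$$\frac{\tan(\phi_i+\delta_i)}{\tan(\phi_i-\delta_i)}=\frac{\sin2\phi_i+\sin2\delta_i}{\sin2\phi_i-\sin2\delta_i}=e^{tw_i/2}. \tag{10}$$

Thus the odds of $q_i^+$ are $e^{tw_i}$ times those of $q_i^-$. In other words, $u_i+v_i=tw_i$, where
$$u_i\triangleq\ln\frac{1-q_i^-}{1-q_i^+}=4\operatorname{artanh}(\tan\delta_i\tan\phi_i),\qquad v_i\triangleq\ln\frac{q_i^+}{q_i^-}=4\operatorname{artanh}\frac{\tan\delta_i}{\tan\phi_i}.$$
The function $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at zero. Since $\tan^2\phi_i\le1$, we get $u_i\le v_i\tan^2\phi_i$, and hence

$$u_i\le(u_i+v_i)\sin^2\phi_i=tw_iq_i. \tag{11}$$

Let $G^\pm(t)=\mathbb P_{\mathbf q^\pm}(w(B)\ge\tau)$. Let $\mathcal D_i$ consist of the sets $B$ with $i\notin B$ and $w(B)<\tau\le w(B)+w_i$. The partial derivative of $G^\pm$ with respect to $q_i^\pm$ is $\mathbb P_{\mathbf q^\pm}(\mathcal D_i)/(1-q_i^\pm)$. Consequently
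$$(G^++G^-)'=2\sum_i\delta_i'\sum_{B\in\mathcal D_i}\Big[\mathbb P_{\mathbf q^+}(B)\tan(\phi_i+\delta_i)-\mathbb P_{\mathbf q^-}(B)\tan(\phi_i-\delta_i)\Big].$$
By (10) and (11), the logarithm of the ratio of the first term in the bracket to the second is
$$t\Big(w(B)+\frac{w_i}2\Big)-\sum_ju_j\ \ge\ t\Big(\tau-\frac{w_i}2-\sum_jw_jq_j\Big)\ \ge\ 0.$$
So $G^++G^-$ is nondecreasing.

As $t\to\infty$, we have $q_i^-\to0$ whenever $w_i>0$. Since $\tau>0$, this gives $G^-\to0$, while $G^+\le1$. Therefore $2\,\mathbb P_{\mathbf q}(w(B)\ge\tau)=G^+(0)+G^-(0)\le1$. □

*Proof of Theorem 2.* Let $\mathcal H=\{B:2w(B)<\mathcal S_{\mathbf w}(n+1)\}$, and let $\mathcal F$ be any $(n-2)$-union family.

If $2\sum_ip_i\ge n$, then $\mathcal H=\{B:|B|\le n/2\}$. Theorem 3, applied with $n-2$, gives
$$\mathbb P_{\mathbf p}(\mathcal F)\le\mathbb P_{\mathbf p}\big(|B|\le(n-1)/2\big)\le\mathbb P_{\mathbf p}(\mathcal H).$$

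Otherwise let $q_i=q_i(\lambda)$, and let $b$ count the atoms with $L_i<\lambda$. These are the first $b$ atoms. They have $q_i=1/2$, so $b\le n$ by (4). All other atoms have weight $\lambda$, and $2\sum_{i>b}q_i=n-b$. Hence
$$\mathcal S_{\mathbf w}(n+1)=\sum_{i\le b}w_i+(n+1-b)\lambda=2\sum_iw_iq_i+\lambda .$$
Thus $\mathcal H=\{B:w(B)<\tau\}$, with $\tau$ as in Lemma 3. That lemma and Theorem 3, applied to $\mathbf q$ with $n-2$, give
$$\mathbb P_{\mathbf q}(\mathcal H)\ge\tfrac12\ge\mathbb P_{\mathbf q}(\mathcal F).$$

We finish with the Neyman–Pearson argument. The odds of $q_i$ equal $\min(1,\rho_ie^\lambda)=\rho_ie^{w_i}$. So $\mathbb P_{\mathbf p}(B)=c\,e^{-w(B)}\,\mathbb P_{\mathbf q}(B)$ for a constant $c>0$. The factor $e^{-w(B)}$ exceeds $e^{-\tau}$ on $\mathcal H$ and is at most $e^{-\tau}$ elsewhere. Therefore
$$\mathbb P_{\mathbf p}(\mathcal H\setminus\mathcal F)\ge ce^{-\tau}\,\mathbb P_{\mathbf q}(\mathcal H\setminus\mathcal F)\ge ce^{-\tau}\,\mathbb P_{\mathbf q}(\mathcal F\setminus\mathcal H)\ge\mathbb P_{\mathbf p}(\mathcal F\setminus\mathcal H).$$

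In both cases $\mathbb P_{\mathbf p}(\mathcal H)\ge\mathbb P_{\mathbf p}(\mathcal F)$, and (3) gives (6). By (2), $P_{0,\mathbf w}$ recovers every member of $\mathcal H$ when $\mathbf A$ has full spark. □

*Proof of the Corollary.* Flip coordinates so that every $p_i\le1/2$. Kleitman's down-shift deletes a given element from each member of a family, unless the result is already a member. It does not increase the diameter [8], and here it does not decrease the measure. Repeating it produces a family closed under taking subsets.

Such a family of diameter at most $n$ is $n$-union, because $B\setminus C$ and $C$ are at distance $|B\cup C|$. Its measure is thus at most $R_n(\mathbf p)$. Now apply Theorem 2 with $n+2$. Any two members $B,C$ of the resulting half-space $\mathcal H$ satisfy $w(B\cup C)<\mathcal S_{\mathbf w}(n+3)$, and hence $|B\cup C|\le n+2$. □

*Proof of Theorem 4.* The probability of $B$ is proportional to $\varepsilon^{c(B)}$, where $c(B)=|B\cap[7]|+4|B\cap\{8,9\}|$. Let $\mathcal F^*$ consist of all sets of size at most two, together with all subsets of $[7]$ of size at most five. It is a $7$-union family. Its members are $\{8,9\}$ and the sets with $c(B)\le5$.

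A family that omits a set with $c(B)\le5$ loses at least $\varepsilon^5$ relative to $\mathcal F^*$, and it gains at most $2^9\varepsilon^6<\varepsilon^5$. So every optimal family contains all of these sets. A set outside $\mathcal F^*$ either has at least six elements in $[7]$, or meets $\{8,9\}$ and has size at least three. In the first case, its union with a suitable pair $\{i,8\}$, $i\le7$, has at least eight elements. In the second case, so does its union with a suitable five-element subset of $[7]$. Thus $\mathcal F^*$ is the only optimal family.

Suppose that $P_{0,\mathbf w}$ recovers every member of $\mathcal F^*$. Each seven-element set is a union of two members, so $\mathbf A$ has full spark. Each eight-element set is then the exact support of a null vector. Splitting this vector shows that $w(B)<w(C)$ whenever $B\in\mathcal F^*$, $B\cap C=\emptyset$ and $|B\cup C|=8$.

Put $W=w([7])$. Take $C=([7]\setminus B)\cup\{8\}$ and average over the five-element sets $B\subset[7]$. This gives $w_8>3W/7$, and likewise $w_9>3W/7$. Next take $B=\{8,9\}$ and average over the six-element sets $C\subset[7]$. This gives $w_8+w_9<6W/7$, a contradiction. □

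## 8. REFERENCES

[1] M. Babaie-Zadeh, B. Mehrdad, and G. B. Giannakis, "Weighted sparse signal decomposition," in *Proc. IEEE ICASSP*, 2012.

[2] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models," arXiv:1009.3525, 2010.

[3] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," arXiv:1506.09054, 2015.

[4] A. Bereyhi and R. R. Müller, "Maximum-a-posteriori signal recovery with prior information: Applications to compressive sensing," arXiv:1802.05776, 2018.

[5] S. Bitzer, A. Ravagnani, and V. Weger, "Weighted-Hamming metric for parallel channels," arXiv:2401.17801, 2024.

[6] G. D. Forney, Jr., "Generalized minimum distance decoding," *IEEE Trans. on Info. Theory*, vol. 12, no. 2, pp. 125–131, 1966.

[7] G. O. H. Katona, "Intersection theorems for systems of finite sets," *Acta Math. Acad. Sci. Hungar.*, vol. 15, pp. 329–337, 1964.

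[8] D. J. Kleitman, "On a combinatorial conjecture of Erdős," *J. Combin. Theory*, vol. 1, pp. 209–214, 1966.

[9] Y. Filmus, "Ahlswede–Khachatrian theorems: Weighted, infinite, and Hamming," arXiv:1610.00756, 2016.

[10] S. Nitzan and J. Paroush, "Optimal decision rules in uncertain dichotomous choice situations," *Intl. Economic Review*, vol. 23, no. 2, pp. 289–297, 1982.

[11] S. Suda, H. Tanaka, and N. Tokushige, "A semidefinite programming approach to a cross-intersection problem with measures," arXiv:1504.00135, 2015.

[12] Y. Wu and L. Feng, "The Suda–Tanaka–Tokushige conjecture for $\mathbf p$-biased intersecting families," arXiv:2606.26521, 2026.

[13] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, pp. 1317–1321, 1964.

[14] P. Frankl, "The shifting technique in extremal set theory," in *Surveys in Combinatorics 1987*, Cambridge University Press, 1987, pp. 81–110.

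[15] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, vol. 39, pp. 1191–1195, 1968.

[16] A. Siegel, "Median bounds and their application," *J. Algorithms*, vol. 38, pp. 184–236, 2001.
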